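\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof that Differential Privacy and Sublinear Time\\ Can Be Incompatible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Privacy and sublinear running time are two natural demands on an algorithm for large datasets. Blocki, Fichtenberger, Grigorescu and Mukherjee (ITCS 2025) showed that they can conflict: the one-way marginals of a secret-shared database can be estimated from a few rows, yet a private algorithm has to read the whole input, up to a logarithmic factor. Their proof pads and permutes a Tardos fingerprinting code and plants its codewords in a simulated database. We give a direct proof with no code and no simulation. It uses one derivative, Hoeffding's inequality and polynomial interpolation. It also gives explicit constants and shows for which numbers of rows the bound is valid.
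\end{abstract}

\section{Introduction}

An algorithm that ignores most of its input might seem well placed to protect the people who supplied it. Blocki, Fichtenberger, Grigorescu and Mukherjee~\cite{BFGM25} showed that this impression can be wrong. They found a problem that has a \emph{differentially private} (DP) algorithm and a \emph{sublinear-time} algorithm, but on which every accurate DP algorithm needs nearly linear time. This paper gives a short and elementary proof of their theorem.

{\bfseries The Model. }A database has $n$ rows of $d$ bits, so the problem size is $m=nd$. The goal is to estimate the $d$ column averages, called the \emph{one-way marginals}. In the problem $\cP_{SS}$ of~\cite{BFGM25}, each row is stored as $2d$ secret shares, any $d$ of which reveal nothing about it. An algorithm reads shares adaptively and pays one \emph{attribute query} for each.

{\bfseries The Existing Proof. }The main theorem of~\cite{BFGM25} (Theorem~10 of the arXiv version) says that a $(1/3,1/3)$-accurate, $(O(1),o(1/n))$-DP algorithm for $\cP_{SS}$ makes $\Omega(d\sqrt{d/\log d})$ queries. Its proof takes Tardos's fingerprinting code~\cite{Tardos08} as a black box and treats the rows that the algorithm decodes as a coalition. Accuracy concerns the whole database, whereas tracing needs a condition on the coalition. To bridge the two, the code is padded with constant columns and its columns are permuted. The coalition is also chosen adaptively. To handle this, the rows are permuted and a simulator hands out codewords as the queries arrive. Privacy must then be transferred from the algorithm to the simulator.

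{\bfseries Our Contribution. }We replace all of these steps, including Tardos's theorem, by two estimates of a single expectation. For all $n,d,\eps$ and all $\delta\le 1/(160n)$, we show in Theorem~\ref{thm:main} that the number of queries is at least
\[
\frac{d^{3/2}}{60\sqrt{\eps+\ln(160n)}}.
\]
This is the bound of~\cite{BFGM25} whenever $n\le d^{O(1)}$. That condition is implicit in their work, which takes $n$ to be about $\sqrt d$ and uses a code whose length grows with $\log n$. It is also necessary: Theorem~\ref{thm:range} shows that their bound fails whenever $n=d^{\omega(1)}$. Together with known algorithms, the lower bound gives the separation stated as Theorem~1 of~\cite{BFGM25}.

\begin{theorem}[Separation]\label{thm:sep}
There is a family of problems of size $m=nd\to\infty$ with the following properties.
\begin{enumerate}
\item Some $(1/10,1/10)$-accurate, $(1,o(1/n))$-DP algorithm uses $O(m)$ queries and time.
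\item Some $(1/10,1/10)$-accurate non-private algorithm uses $O(m^{2/3}\log m)$ queries and time.
\item Every $(1/3,1/3)$-accurate, $(O(1),o(1/n))$-DP algorithm uses $\Omega(m/\log m)$ queries and time.
\end{enumerate}
\end{theorem}

The whole proof of the lower bound is in Sections~\ref{sec:scores} and~\ref{sec:ss}. The remaining two subsections concern upper bounds.

\subsection{Technical Overview}

{\bfseries Scores. }We draw a random mean vector $p$, draw rows $x_1,\dots,x_n$ with mean $p$, encode them and run the algorithm. If $b\in\{0,1\}^d$ is its rounded output, the \emph{score} of row $i$ is $Z_i=\langle b,x_i-p\rangle$. Accuracy forces the scores to add up to $\Omega(d)$ in expectation. Privacy keeps each score below $O(\sqrt{d\log n})$, except with probability much smaller than $1/n$.

{\bfseries Only Opened Rows Contribute. }Call a row \emph{opened} if more than $d$ of its shares are read. The probability that the algorithm leaves row $i$ unopened and gives a specified output does not depend on $x_i$. Such runs therefore contribute exactly zero to the expectation of $Z_i$. It follows that $\Omega(\sqrt{d/\log n})$ rows are opened, and each costs more than $d$ queries. Both accuracy and privacy are applied to the actual $n$-row input, so nothing has to be transferred to a subsample.

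\section{Related Work}

Bun, Ullman and Vadhan~\cite{BUV18} proved that private one-way marginals require $\tilde\Omega(\sqrt d)$ rows, using fingerprinting codes. Later work~\cite{DSSUV15,BSU17} replaced the codes by a correlation inequality known as the fingerprinting lemma. The score and both lemmas of Section~\ref{sec:scores} are versions of this standard argument, and we claim no novelty for them. In particular, biases with uniform log-odds are used by Peter, Tsfadia and Ullman~\cite{PTU24}, and the derivative identity appears for general exponential families in~\cite{KMS22,LT24}. Feldman, Lyu and Talwar~\cite{FLT26} recently gave an information-theoretic approach. These results count the rows in the database, whether or not they are read.

Closest to our proof is the work of Menart and Nikolov~\cite[Appendix~C.1.1, Lemma~14]{MN25} on private optimization. They use the fingerprinting lemma against private mean estimators that access few records in expectation, and the idea of adapting the score argument to such algorithms should be credited to them. Their lemma counts accesses to whole records and assumes $\delta\le 1/(12nd)$. The theorem of~\cite{BFGM25} lets the algorithm read part of every record and allows any $\delta=o(1/n)$. We handle partly read records directly in Lemma~\ref{lem:unopened}, and we prove the correlation inequality from scratch for $(1/3,1/3)$-accuracy. Lemma~\ref{lem:unopened} is the secret-sharing form of the familiar fact that a variable not read on a path of a decision tree remains unbiased at the leaf (see, e.g.,~\cite{OS07}).

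Separations between private and non-private \emph{space} complexity are given in~\cite{DSWZ23,ELM26}.

\section{Preliminaries}

A database is a tuple $D=(x_1,\dots,x_n)$ of rows. Two databases of the same size are \emph{neighbors} if they differ in at most one row. For $D\in\{0,1\}^{n\times d}$, the $j$-th marginal is $\mu_j(D)=\frac1n\sum_i x_{ij}$.

\begin{definition}[Differential Privacy~\cite{DMNS06}]
A randomized algorithm $\cM$ is $(\eps,\delta)$-DP if $\Pr[\cM(D)\in S]\le e^\eps\Pr[\cM(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$.
\end{definition}

\begin{definition}[Accuracy]
A randomized algorithm $\cM\colon\{0,1\}^{n\times d}\to\bbR^d$ is $(\alpha,\beta)$-accurate if, for every $D$, its output $a$ satisfies $\max_j|a_j-\mu_j(D)|\le\alpha$ with probability at least $1-\beta$.
\end{definition}

The lower bound quotes only the following inequality.

\begin{theorem}[Hoeffding's Inequality~\cite{Hoeffding63}]
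Let $Y$ be a sum of $k$ independent random variables with values in $[0,1]$. Then $\Pr[Y-\E Y>\tau]\le e^{-2\tau^2/k}$ for all $\tau>0$. The same holds for a sum of $k$ samples drawn without replacement from a list of numbers in $[0,1]$.
\end{theorem}

\section{Biased Columns and Row Scores}\label{sec:scores}

In this section we define the hard distribution and bound the scores from both sides. Fix a randomized algorithm $\cM\colon\{0,1\}^{n\times d}\to\bbR^d$ and consider the following experiment.
\begin{enumerate}
\item Draw $\theta_1,\dots,\theta_d$ independently and uniformly from $[-5,5]$, and set $p_j=e^{\theta_j}/(1+e^{\theta_j})$.
\item Given $\theta$, draw the bits of $D=(x_1,\dots,x_n)$ independently, with $\Pr[x_{ij}=1]=p_j$.
\item Compute $a=\cM(D)$. Set $b_j=1$ if $a_j\ge 1/2$, and $b_j=0$ otherwise.
\end{enumerate}
The \emph{score} of row $i$ is $Z_i=\langle b,x_i-p\rangle$. Note that $Z_i\le d$.

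\begin{lemma}[The Total Score Is Large]\label{lem:acc}
If $\cM$ is $(1/3,1/3)$-accurate, then $\sum_i\E[Z_i]\ge d/40$.
\end{lemma}
\begin{proof}
Fix a column $j$. For $y\in\{0,1\}^n$, let $h(y)$ be the probability that $b_j=1$ given that this column equals $y$. Conditioning on $\theta_j$ as well does not change $h(y)$, because $\cM$ sees only $D$ and the other columns are generated independently. Hence
\[
g(t):=\Pr[b_j=1\mid\theta_j=t]=\sum_y h(y)\prod_{i=1}^n\frac{e^{ty_i}}{1+e^t}.
\]
Differentiating multiplies the term of $y$ by $\sum_i\bigl(y_i-\frac{e^t}{1+e^t}\bigr)$, so $g'(t)=\E[b_j\sum_i(x_{ij}-p_j)\mid\theta_j=t]$. Averaging over $t\in[-5,5]$ gives
\begin{equation}\label{eq:ftc}
\E\Bigl[b_j\sum_i(x_{ij}-p_j)\Bigr]=\frac{g(5)-g(-5)}{10}.
\end{equation}
If $b_j=1$, then either $\cM$ errs by more than $1/3$ or $\mu_j(D)\ge1/6$. When $\theta_j=-5$, the mean of $\mu_j(D)$ is $1/(1+e^5)<1/144$. Accuracy and Markov's inequality thus give $g(-5)\le\frac13+\frac1{24}=\frac38$. Symmetrically, $g(5)\ge\frac58$. So~\eqref{eq:ftc} is at least $1/40$, and summing over $j$ proves the lemma.
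\end{proof}

\begin{lemma}[Each Score Is Small]\label{lem:priv}
If $\cM$ is $(\eps,\delta)$-DP, then $\Pr[Z_i>\tau]\le e^{\eps-2\tau^2/d}+\delta$ for every $i$ and every $\tau>0$.
\end{lemma}
\begin{proof}
Let $b'$ be the rounded output of $\cM$ on the database $D$ with row $i$ replaced by $0^d$. Applying privacy for each fixed $\theta$ and $D$, and then averaging, we get
\[
\Pr[\langle b,x_i-p\rangle>\tau]\le e^\eps\Pr[\langle b',x_i-p\rangle>\tau]+\delta.
\]
Given $\theta$, the row $x_i$ is independent of $b'$. Conditioned on $\theta$ and $b'$, Hoeffding's inequality therefore bounds the probability on the right by $e^{-2\tau^2/d}$.
\end{proof}

\section{Lower Bound}

We prove the main theorem in Section~\ref{sec:ss}. We then deduce the separation in Section~\ref{sec:sep} and discuss the number of rows in Section~\ref{sec:range}.

\subsection{Using the Secrecy of Unopened Rows}\label{sec:ss}

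We first recall the problem. Its encoding is the packed form of Shamir's scheme~\cite{Shamir79,FY92}.

\begin{definition}[The Problem $\cP_{SS}$~\cite{BFGM25}]
Let $\bbF$ be a finite field with $|\bbF|>4d$. To encode $x\in\{0,1\}^d$, choose distinct random points $\alpha_1,\dots,\alpha_{3d}\in\bbF$. Then choose $f$ uniformly among the polynomials of degree less than $2d$ with $f(\alpha_j)=x_j$ for all $j\le d$. The encoding consists of the \emph{prefix} $(\alpha_1,\dots,\alpha_d)$ and the $2d$ \emph{shares} $(\alpha_j,f(\alpha_j))$ for $d<j\le3d$. The input of $\cP_{SS}$ consists of independent encodings of the rows of $D\in\{0,1\}^{n\times d}$, and the task is to estimate the marginals of $D$.
\end{definition}

\noindent{\bfseries Query Model. }Each query returns one share of one row. Queries may be adaptive, and all prefixes are free. For an algorithm $\cA$, let $\cM(D)$ be its output on a random encoding of $D$. If $\cA$ is accurate on every encoded input, then $\cM$ is accurate. If $\cA$ is $(\eps,\delta)$-DP, then so is $\cM$, since neighboring databases can use the same encodings of their common rows. We use accuracy and privacy only for $\cM$.

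\begin{lemma}[Secrecy]\label{lem:secret}
For any fixed set of at most $d$ positions, the joint distribution of the prefix and the shares at those positions does not depend on $x$.
\end{lemma}
\begin{proof}
It suffices to consider exactly $d$ positions. Fix the points $\alpha_j$, which are chosen independently of $x$. By interpolation, each assignment of values to the $d$ positions is taken by exactly one admissible polynomial $f$. These values are therefore uniform on $\bbF^d$ for every $x$.
\end{proof}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\eps\ge0$ and $\delta\le1/(160n)$. If a $(1/3,1/3)$-accurate, $(\eps,\delta)$-DP algorithm $\cA$ for $\cP_{SS}$ makes at most $s$ queries in expectation on every input, then
\[
s\ge\frac{d^{3/2}}{60\sqrt{\eps+\ln(160n)}}.
\]
In particular, $s=\Omega(d\sqrt{d/\log d})$ when $\eps=O(1)$, $\delta=o(1/n)$ and $n\le d^{O(1)}$. The same holds for every other encoding of the rows that satisfies Lemma~\ref{lem:secret}.
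\end{theorem}

Run the experiment of Section~\ref{sec:scores} with the algorithm $\cM$ defined above. Let $I_i=1$ if $\cA$ reads more than $d$ shares of row $i$, and let $I_i=0$ otherwise.

\begin{lemma}[Unopened Rows Contribute Nothing]\label{lem:unopened}
For every $i$, we have $\E[(1-I_i)Z_i]=0$.
\end{lemma}
\begin{proof}
Condition on $\theta$, the coins of $\cA$ and the encodings of all other rows. The row $x_i$ still has mean $p$, and $\cA$ is now a deterministic decision tree on the encoding of $x_i$. A leaf with $I_i=0$ is reached exactly when the prefix and at most $d$ specified shares take specified values. By Lemma~\ref{lem:secret}, this event is independent of $x_i$. Given that such a leaf is reached, $b$ is therefore fixed and $x_i$ still has mean $p$, so $Z_i=\langle b,x_i-p\rangle$ has mean zero. Summing over these leaves proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
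Let $\tau=\sqrt{d(\eps+\ln(160n))/2}$, so that $\Pr[Z_i>\tau]\le1/(80n)$ by Lemma~\ref{lem:priv}. We always have $I_iZ_i\le\tau I_i+d\cdot\mathbf 1[Z_i>\tau]$. Each opened row costs more than $d$ queries, so $\sum_i\E[I_i]\le s/d$. Lemmas~\ref{lem:acc} and~\ref{lem:unopened} now give
\[
\frac d{40}\le\sum_i\E[Z_i]=\sum_i\E[I_iZ_i]\le\frac{\tau s}{d}+\frac d{80}.
\]
Hence $s\ge d^2/(80\tau)$, which proves the theorem because $80/\sqrt2<60$.
\end{proof}

\subsection{Obtaining the Separation}\label{sec:sep}

For the private algorithm we use the following result. It needs fewer rows than the Gaussian mechanism, which keeps the gap in Theorem~\ref{thm:sep} to a single logarithm.

\begin{theorem}[Dagan and Kur~{\cite[Theorem~1.1]{DK22}}, with $\eps=1$ and $\delta=1/d$]\label{thm:dk}
For all large $d$, the marginals of $D\in\{0,1\}^{n\times d}$ can be released with $(1,1/d)$-DP by adding i.i.d.\ noise whose magnitude is always $O(\sqrt{d\log d}/n)$.
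\end{theorem}

We measure time on a RAM with words of $O(\log m)$ bits, and count drawing a noise value as one step.

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Take $\cP_{SS}$ with $n=\lceil C\sqrt{d\ln d}\rceil$ for a large constant $C$. Then $m/\log m=\Theta(d\sqrt{d/\log d})$, so Item~3 follows from Theorem~\ref{thm:main}. For Item~1, decode every row and apply Theorem~\ref{thm:dk}, noting that $1/d=o(1/n)$. For Item~2, decode $O(\log d)$ random rows and output their marginals. This is accurate by Hoeffding's inequality and a union bound, and it takes $O(d\log d)=O(m^{2/3}\log m)$ queries.

This proves all the query bounds. The time bounds follow if a row can be decoded in time $O(d)$, which we arrange by a variant of the encoding. Let $k=2^r$ and $d=rk$. Fix a prime $q\equiv1\pmod{2k}$ with $q\le k^{O(1)}$, which exists by Linnik's theorem~\cite{Linnik44}, and an element $\zeta\in\bbF_q$ of order $2k$. Read the $k$ blocks of $r$ bits of $x$ as the coefficients of a polynomial $f_0$ over $\bbF_q$ of degree less than $k$. Let $f=f_0+X^kf_1$, where $f_1$ is uniform of degree less than $k$. Split each of the $2k$ values $f(\zeta^t)$ into $r$ summands, uniformly subject to their sum. The $2d$ summands are the shares, and the prefix is empty.

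Any $d$ shares include all the summands of at most $k$ values of $f$. These values are jointly uniform, by interpolation of $f_1$. So the $d$ shares are uniform, and Theorem~\ref{thm:main} still applies. To decode, add up the summands, apply one inverse fast Fourier transform and unpack the bits. This takes time $O(d+k\log k)=O(d)$.
\end{proof}

\subsection{The Number of Rows}\label{sec:range}

Finally, we show that the bound $\Omega(d\sqrt{d/\log d})$ cannot be extended beyond polynomial $n$. We use amplification by subsampling~\cite{BBG18}: running an $(\eps_0,\delta_0)$-DP algorithm on $c$ of the $n$ rows, chosen uniformly without replacement, is $\bigl(\ln(1+\frac cn(e^{\eps_0}-1)),\frac cn\delta_0\bigr)$-DP.

\begin{theorem}\label{thm:range}
If $n=d^{\omega(1)}$, then for large $d$ there is a $(1/3,1/3)$-accurate, $(1,o(1/n))$-DP algorithm for $\cP_{SS}$ that makes $o(d\sqrt{d/\log d})$ queries.
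\end{theorem}
\begin{proof}
Let $c=\lceil\max\{d^{1/3},K\sqrt{d/\ln n}\}\rceil$ for a large constant $K$. For $u\in[0,1]$, define
\[
w(u)=\frac1c+\max\Bigl\{0,u-\frac9{20}\Bigr\},\qquad \phi(u)=\frac{w(u)^4}{w(u)^4+w(1-u)^4}.
\]
Decode $c$ distinct random rows and let $u_1,\dots,u_d$ be their marginals. Independently for each $j$, output $a_j=3/4$ with probability $\phi(u_j)$, and $a_j=1/4$ otherwise. This takes $2dc=o(d\sqrt{d/\log d})$ queries.

For accuracy, note that $\phi(u)\le(10/c)^4$ if $u\le9/20$, and $1-\phi(u)\le(10/c)^4$ if $u\ge11/20$. So with probability at least $1-d(10/c)^4=1-o(1)$, we have $|a_j-u_j|\le3/10$ for all $j$. By Hoeffding's inequality, with probability $1-o(1)$ we also have $|u_j-\mu_j(D)|\le1/30$ for all $j$. The total error is then at most $1/3$.

For privacy, let $v(u)=\min\{w(u),w(1-u)\}$. The larger of these two numbers lies in $[1/20,1]$. Hence $\phi(1-\phi)=\Omega(v^4)$, and $|\phi'|=O(v^3)$ away from the two corners of $\phi$. Since $v$ is $1$-Lipschitz and at least $1/c$, it at most doubles when $u$ moves by $1/c$. Thus $|u'-u|\le1/c$ implies
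\[
\frac{\phi(u')^2}{\phi(u)}+\frac{(1-\phi(u'))^2}{1-\phi(u)}=1+\frac{(\phi(u')-\phi(u))^2}{\phi(u)(1-\phi(u))}=1+O(1/c^2).
\]
Let $P$ and $P'$ be the output distributions on two neighboring samples. Multiplying over the columns gives $\E_{a\sim P'}[P'(a)/P(a)]\le e^{O(d/c^2)}\le\sqrt n$ when $K$ is large. By Markov's inequality, this ratio exceeds $d\sqrt n$ with $P'$-probability at most $1/d$. The algorithm on the sample is therefore $(\ln(d\sqrt n),1/d)$-DP. Subsampling gives $\eps\le cd/\sqrt n=o(1)$ and $\delta=c/(dn)=o(1/n)$.
\end{proof}

\end{document}
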